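# Cost Recovery in Facility Location Games on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans and Skutella proved that the cost of an uncapacitated facility location game can be shared fairly if the facilities lie on a line and the connection costs are unimodal. Their examples show that this fails on cycles and on trees. We determine the extent of the failure. Call the connection costs on a network unimodal if, for each customer, the facilities available below any given price form a connected region. Over all subdivisions of a connected graph with cyclomatic number $\beta$ and $\ell\ge2$ leaves, the worst-case fraction of the cost that can be allocated fairly is exactly $1/(\beta+\ell/2)$. The same holds for $\ell\le1$ if $\beta$ is sufficiently large, so the formula has only finitely many exceptions up to subdivision. The cycle is one of them. In the finitely many cases left open, we determine the reciprocal of the fraction to within an additive 1. For a fixed network, the maximum number of leaves of a spanning tree determines the fraction to within a factor of 4.

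**Keywords:** facility location, cooperative games, core, integrality gap, randomized rounding.

## 1 Introduction

A set $N$ of customers is to be served by facilities chosen from a set $F$. Opening facility $i$ costs $f_i\ge0$, and serving customer $j$ from it costs $c_{ij}\ge0$. Let $\mathrm{OPT}(S)$ be the least cost of serving the customers in $S\subseteq N$. Prices $v_j$ are *fair* if $\sum_{j\in S}v_j\le \mathrm{OPT}(S)$ for every $S$, so that no coalition gains by leaving. The core consists of the fair prices that add up to $\mathrm{OPT}:=\mathrm{OPT}(N)$. If it is empty, the service needs a subsidy, and one would like to know how large this subsidy can be.

The largest revenue from fair prices equals the value $\mathrm{LP}$ of the standard linear programming relaxation; see Kolen [8] and Goemans and Skutella [6, Theorem 2.1]. Goemans and Skutella use a dependent randomized rounding to show that $\mathrm{LP}=\mathrm{OPT}$ for unimodal connection costs on a line. On a cycle, they reach the same conclusion if an optimal LP solution opens an integral total amount of facilities. They also give an instance on a cycle with $\mathrm{OPT}/\mathrm{LP}=7/6$, and an instance with ratio $4/3$ on a tree, where costs are monotone along the paths leaving each customer.

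These three settings have one thing in common: the facilities that a customer can use at or below any given price form a connected region of the network. We take this as the definition of unimodal costs on an arbitrary network. It holds, for instance, if customers share a road network but each has individual travel times on the roads. No triangle inequality is assumed.

We show that the worst ratio $\mathrm{OPT}/\mathrm{LP}$ over the subdivisions of a network with $\beta$ independent cycles and $\ell$ leaves is exactly
$$\beta+\ell/2,$$
provided that $\ell\ge2$ or that $\beta$ exceeds an absolute constant. The theorem for the line is the case $\beta=0$, $\ell=2$. For monotone costs on trees with $\ell$ leaves, the guaranteed fraction of the cost is exactly $2/\ell$. On cycles it is $1/2$.

Section 2 contains the precise statement and Section 3 the examples. In Section 4 we prove the matching upper bound for $\ell\ge 2$. We split the network into trails, apply the rounding of [6] to each trail, and correlate the offsets so that their contributions add up to a constant. This also extends the cycle theorem of [6], with a best possible factor, to all networks without leaves. With fewer than two leaves, the offsets of the trails cannot in general be given a constant sum. Section 5 overcomes this for large $\beta$. Section 6 treats a fixed network without subdivisions.

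Apart from [6], the closest earlier results concern hitting sets. Lovász [9] proved that the integrality gap for covers of $r$-partite hypergraphs is at most $r/2$, and Aharoni, Holzman and Krivelevich [1] showed that this is tight. For a subdivided star and connection costs in $\{0,\infty\}$, our result is essentially theirs. Our examples and our use of thresholds with a constant sum come from this work. What is new is that the same bound survives arbitrary branching, cycles and connection costs.

A region can also be viewed as a union of $d$ intervals, for which the hitting set gap is $d$; see Ben-David et al. [4]. Applied to our trails, this gives $2\beta+\ell-1$, about twice the correct value. For unweighted hitting of subgraphs see Alon [2]. The unweighted problem for subtrees of a tree has no gap, so unequal opening costs matter here. There is also no gap if all costs are nondecreasing functions of one common tree metric [6, 8].

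## 2 Unimodal costs and the linear programming relaxation

The relaxation is
$$\mathrm{LP}=\min\Big\{\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_i x_{ij}=1\ \text{ for all } j,\quad 0\le x_{ij}\le y_i\ \text{ for all } i,j\Big\}.$$
We write $y(S)=\sum_{i\in S}y_i$, and $\{t\}$ for the fractional part of a real number $t$.

A *network* is a connected graph $G=(V,E)$ with at least three vertices. Its cyclomatic number is $\beta=|E|-|V|+1$, and $\ell$ is its number of vertices of degree 1. The facilities form a subset $F\subseteq V$. A vertex set $C$ is *connected* if it induces a connected subgraph, and $C\cap F$ is then called a *region*. The connection costs are *unimodal on $G$* if every non-empty set
$$S_j(r)=\{i\in F: c_{ij}\le r\}$$
is a region.

Let $\gamma(G)$ be the supremum of $\mathrm{OPT}/\mathrm{LP}$ over all instances with unimodal costs on $G$ and $\mathrm{LP}>0$. Thus $1/\gamma(G)$ is the fraction of the cost that fair prices are guaranteed to recover. Let $\gamma^*(H)$ be the supremum of $\gamma(G)$ over all subdivisions $G$ of $H$.

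**Theorem 2.1.** *There is a constant $\beta_0$ such that the following holds for every network $H$ with cyclomatic number $\beta$ and $\ell$ leaves.*

*i) If $\ell\ge2$ or $\beta\ge\beta_0$, then $\gamma^*(H)=\beta+\ell/2$.*

*ii) If $\ell\le1$, then $\beta+\ell/2\le\gamma^*(H)\le\beta+1$. If moreover $\beta=1$, then $\gamma^*(H)=2$.*

Up to subdivision, only finitely many networks have $\ell\le1$ and $\beta<\beta_0$. The proof of the theorem occupies Sections 3 to 5.

## 3 Instances that need a large subsidy

**Lemma 3.1.** *Suppose that $G$ contains a connected set $B$ and $D\ge2$ disjoint paths outside $B$, each having $k$ vertices and starting at a neighbor of $B$. Then*
$$\gamma(G)\ge\frac{Dk+2}{2k+2}.$$

*Proof.* Call the paths *legs*. The facilities are the vertices of the legs, and the $h$-th vertex of a leg has opening cost $k+1-h$. Let $m=\lceil Dk/2\rceil$. There is a customer for every vector $t\in\{0,\dots,k\}^D$ with $\sum_r t_r=m$. For each $r$, this customer connects for free to the first $t_r$ facilities of leg $r$. All other connections cost $Dk$. The free facilities of a customer, together with $B$, form a connected set, so the costs are unimodal.

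Setting $y_i=1/m$ for all $i$ and using only free connections gives $\mathrm{LP}\le Dk(k+1)/(2m)$.

Consider an integral solution that uses only free connections. Let $p_r$ be the number of facilities preceding the first open one on leg $r$, with $p_r=k$ if none is open. Then $\sum_r p_r\le m-1$, since otherwise some customer $t\le p$ has no free open facility. The opening cost is therefore at least $\sum_r(k-p_r)\ge Dk+1-m$. Any other solution costs at least $Dk$. Since $m(Dk+1-m)\ge Dk(Dk+2)/4$, we get
$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge\frac{2m(Dk+1-m)}{Dk(k+1)}\ge\frac{Dk+2}{2k+2}.\qquad\square$$

If $G$ is a tree and the customers are placed in $B$, these costs are monotone in the sense of [6]. For $D=3$ and $k=1$, the construction is essentially the tree example given there.

**Corollary 3.2.** *Every network $H$ satisfies $\gamma^*(H)\ge\beta+\ell/2$. If $\beta\ge1$, then also $\gamma^*(H)\ge2$.*

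*Proof.* Fix a spanning tree of $H$, and let $B$ consist of the vertices that are not leaves of $H$. Subdivide each edge at a leaf so that it becomes a leg with $k$ vertices. Insert $2k$ vertices into each edge outside the tree, which gives two legs per edge. Now apply Lemma 3.1 with $D=2\beta+\ell$ and let $k\to\infty$.

For the second claim, take a cycle of length $k$ in a subdivision and put a facility of cost 1 at each of its vertices. Customer $j\in\{1,\dots,k\}$ pays 1 at the $j$-th facility and 0 at all others. Then $\mathrm{OPT}=2$ and $\mathrm{LP}\le k/(k-1)$, and $k$ can be arbitrarily large. $\square$

## 4 On rounding along trails

### 4.1 Reduction to a hitting problem

A *weighted graph* is a graph of maximum degree at most 3 with vertex weights $z_v\ge0$, in which the vertices of positive weight have degree 2 and are pairwise non-adjacent. We call these vertices its facilities. Vertices of degree 3 are *branch vertices*.

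Fix $W\ge1$. A connected set $C$ is *heavy* if $z(C)\ge W$. A *transversal* is a set of facilities that meets every heavy set. A *$W$-rounding* is a random transversal $X$ with $\Pr[i\in X]\le z_i$ for all $i$.

**Lemma 4.1.** *Let $(x,y)$ be a rational feasible LP solution for an instance with unimodal costs on a network $G$ with parameters $\beta,\ell$. Suppose that every weighted network with these parameters and total weight $Wy(F)$ has a $W$-rounding. Then $\mathrm{OPT}$ is at most $W$ times the cost of $(x,y)$.*

*Proof.* Let $M$ be a common denominator of the $y_i$. Replace each vertex of degree $d\ge4$ by a path of $d-2$ vertices of degree 3. For each $i\in F$, subdivide an edge at $i$, or at a vertex replacing $i$, to make room for $My_i$ *copies* of $i$. Insert further vertices so that no two copies are adjacent. Give each copy weight $W/M$ and all other vertices weight 0.

The result is a weighted network with the same $\beta$ and $\ell$. Its vertices are partitioned into connected classes, one for each vertex of $G$, such that the class of $i$ contains the copies of $i$ and contracting the classes gives back $G$.

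Take a $W$-rounding $X$, and open $i$ if $X$ contains a copy of $i$. This happens with probability at most $Wy_i$.

Let $S=C\cap F$ be a region. The classes of the vertices in $C$ form a connected set of weight $Wy(S)$. If $y(S)\ge1$, then $X$ meets this set. Otherwise, add neighboring vertices one at a time until the weight is exactly $W$. This is possible because $y(F)\ge1$ and all positive weights equal $W/M$. The enlarged set meets $X$, and the added part does so with probability at most $W(1-y(S))$. In both cases,
$$\Pr[\text{no facility of }S\text{ is open}]\le W\max\{0,1-y(S)\}\le W\sum_{i\notin S}x_{ij}$$
for each customer $j$. This also holds for $S=\emptyset$. If $j$ uses a cheapest open facility, the expected connection cost is
$$\int_0^\infty\Pr[\text{no facility of }S_j(r)\text{ is open}]\,dr\ \le\ W\int_0^\infty\sum_{i:\,c_{ij}>r}x_{ij}\,dr\ =\ W\sum_i c_{ij}x_{ij}.\tag{1}$$
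Adding the expected opening cost proves the lemma. $\square$

### 4.2 The rounding procedure

Consider a weighted graph without isolated vertices in which no component is a cycle. By Euler's theorem, its edges can be partitioned into open trails such that each vertex of odd degree is an end of exactly one trail, and no other vertex is an end. In the vertex sequences of these trails, each branch vertex occurs twice, once as an end. Every other vertex occurs once.

On each trail $T$ we use the line rounding of [6]. Direct $T$, and let $a_T$ be its total weight. Assign to its facilities, in order, consecutive half-open intervals of lengths $z_i$ that tile $[0,a_T)$. Choose $\alpha_T$ uniformly from $[0,1)$, and call the points of $\alpha_T+\mathbb Z$ *marks*. Put a facility into $X$ if its interval contains a mark. Then $\Pr[i\in X]\le z_i$.

Define the *offset* of the first vertex of $T$ as $\alpha_T$, and that of the last vertex as $\{a_T-\alpha_T\}$. Both are uniform on $[0,1)$. Each branch vertex $v$ thus receives exactly one offset $u_v$.

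**Lemma 4.2.** *For any joint distribution of the $\alpha_T$, almost surely every connected set $C$ disjoint from $X$ satisfies*
$$z(C)<1+\sum_{\text{branch vertices }v\in C}u_v.$$

*Proof.* Almost surely no mark is an endpoint of an interval, and we assume this. A *stretch* is a maximal run of consecutive entries of a trail's vertex sequence that all lie in $C$. Suppose that $C$ contains $b$ branch vertices. For each of them, link the stretches containing its two occurrences. Since $C$ is connected, these $b$ links connect all stretches. Hence there are at most $b+1$ stretches.

Say that a stretch *owns* a branch vertex $v$ if it contains the occurrence of $v$ as an end. A stretch contains no mark, so its weight is less than 1. If it owns exactly one vertex $v$, its weight is less than $u_v$. If it owns two vertices $v,w$, it is an entire trail with $a_T<\alpha_T$, and its weight is $u_v+u_w-1$. So every stretch has weight at most
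$$1+\sum_{v\text{ owned}}(u_v-1).$$
Each branch vertex of $C$ is owned once, and summation gives $z(C)\le(b+1)+\sum_v(u_v-1)$. The inequality is strict if some stretch owns at most one vertex. Otherwise there are only $b/2<b+1$ stretches, and it is strict again. $\square$

It remains to control the sum of all offsets. Call a trail *inner* if both of its ends are branch vertices, and *outer* if exactly one is. Suppose that there are $q$ inner and $\mu$ outer trails, so that the number of branch vertices is $n=2q+\mu$. Direct the outer trails towards their leaves.

List the inner trails in any order, followed by one outer trail if there is one. Give the first trail in the list a uniform initial offset $U_1$. Give each later trail the initial offset $1-u$, where $u$ is the final offset of its predecessor. The other outer trails receive uniform initial offsets $U_2,\dots,U_\mu$. All offsets are uniform, and almost surely their sum over the branch vertices is
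$$\sum_v u_v=\begin{cases}q+U_1+\dots+U_\mu&\text{if }\mu\ge1,\\ q-1+U_1+U'&\text{if }\mu=0,\ q\ge1.\end{cases}\tag{2}$$
Here $U'=\{A-U_1\}$, where $A$ is the total weight of the inner trails.

If $\mu\ge2$, we can arrange that $U_1+\dots+U_\mu=\mu/2$. This is classical; see [5]. For a uniform variable $U$, use pairs $(U,1-U)$ and, if $\mu$ is odd, one triple $(U,\{U+\frac12\},1-\{2U\})$.

**Theorem 4.3.** *A weighted network has a $W$-rounding in each of the following cases:*

*i) $\ell\ge2$ and $W\ge\beta+\ell/2$;*

*ii) $\ell\le1$ and $W\ge\beta+1$;*

*iii) $\ell=0$, the total weight is an integer, and $W\ge\beta$.*

*Proof.* Counting degrees gives $n=2\beta+\ell-2$. For i) we use the following claim, whose proof is given afterwards.

**Claim 1.** *If $\ell\ge2$ and the network is neither a path nor a subdivision of $K_{1,3}$, then the trails can be chosen so that $\mu\ge2$.*

If $\mu\ge2$, the sum (2) can be made equal to $n/2$. By Lemma 4.2, each connected set avoiding $X$ then has weight less than $1+n/2=\beta+\ell/2$. On a path, Lemma 4.2 gives the bound 1 directly. On a subdivided $K_{1,3}$, round along the three paths leaving the center, with initial offsets summing to $3/2$. A connected set avoiding $X$ then has weight less than $3/2$ if it contains the center, and less than 1 otherwise. This proves i).

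Suppose that $\ell\le1$ and that the network is not a cycle. Then $\mu=\ell$ and $q=\beta-1$, so the sum (2) is at most $\beta$. In case iii) we have $U_1+U'=1$ almost surely, so the sum equals $\beta-1$. Lemma 4.2 now gives ii) and iii).

Finally, treat a cycle as one trail that starts and ends at a vertex of weight 0. A connected set avoiding $X$ has weight less than $\max\{1,U_1+U'\}$. This is at most 2, and it equals 1 in case iii). $\square$

*Proof of Claim 1.* If no trail joins two leaves, then $\mu=\ell$. Otherwise let $T$ be such a trail. It passes through a branch vertex, since the network is not a path. For each branch vertex $v$ on $T$, let $T_v\ne T$ be the trail that ends at $v$. To *switch at $v$* means to split $T$ at $v$ and append $T_v$ to one of the two parts.

If some $T_v$ is inner, switching at $v$ creates two outer trails. If all $T_v$ are outer and $T$ has at least two branch vertices, then already $\mu\ge2$.

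In the remaining case, $T$ has a single branch vertex $v$ and $T_v$ is outer. Since the network is not a subdivided $K_{1,3}$, the trail $T_v$ passes through another branch vertex. Switching at $v$ creates a trail that joins two leaves and has at least two branch vertices. One of the previous cases applies to it. $\square$

Corollary 3.2, Lemma 4.1 and Theorem 4.3 prove all of Theorem 2.1 except for the case $\ell\le1$, $\beta\ge\beta_0$ of part i). They also give the following result. Its second statement, for $\beta=1$, is the cycle theorem [6, Theorem 4.3].

**Corollary 4.4.** *Consider unimodal costs on a network without leaves, and let $s=y(F)$ for a rational optimal LP solution. Then $\mathrm{OPT}\le(\lceil\beta s\rceil/s)\,\mathrm{LP}$. In particular, if $s$ is an integer then $\mathrm{OPT}\le\beta\,\mathrm{LP}$. The factor $\beta$ is best possible for the subdivisions of every such network.*

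*Proof.* Apply Lemma 4.1 and Theorem 4.3 iii) with $W=\lceil\beta s\rceil/s$.

In the instances of Lemma 3.1 with $D=2\beta$, the given fractional solution has $s=2$ and cost $k+1$. We check that it is optimal. Charge 1 to each of the $k+1$ customers $(t,k-t,\dots,t,k-t)$ and nothing to the others. The $h$-th facility of a leg is free for exactly $k+1-h$ of these customers, which is its opening cost, and all other connections cost at least 1. The prices are therefore fair, and $\mathrm{LP}\ge k+1$. $\square$

## 5 On networks with at most one leaf

If $\mu\le1$, the sum (2) generally fluctuates. For $\beta=1$, Corollary 3.2 shows that the resulting loss cannot be avoided. For large $\beta$ it can. By Lemma 4.1, the next theorem completes the proof of Theorem 2.1.

**Theorem 5.1.** *There is a constant $\beta_0$ such that every weighted network with $\ell\le1$ and $\beta\ge\beta_0$ has a $W$-rounding for $W=\beta+\ell/2$.*

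Throughout this section, $\ell\le1$, $W=\beta+\ell/2$, and $\beta$ is sufficiently large. Let $L$ be the total weight. Suppressing all vertices of degree 2 gives a multigraph, the *skeleton*, with at most $2\beta$ vertices and at most $3\beta$ edges. Its edges correspond to paths or closed paths of the network, which we call *threads*. A thread is *long* if its weight is at least $3/2$.

We prove three lemmas and combine them in an induction.

### 5.1 Many long threads

Long threads leave enough freedom to cancel the fluctuation in (2).

**Lemma 5.2.** *If at least 200 threads are long, there is a $W$-rounding.*

*Proof.* We define two kinds of *ears* in the skeleton. The first is a thread joining two distinct branch vertices, neither of which carries a loop. These two vertices are its *attachments*. The second is a loop together with the other thread at its vertex. Its only attachment is the far end of that thread, which is a branch vertex without a loop because $\beta\ge3$.

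Every thread not incident to the leaf lies in exactly one ear. Hence at least 100 ears have weight at least $3/2$. Say that two ears conflict if they have attachments that are equal or adjacent in the skeleton. An ear conflicts with at most 12 others, so we can choose six ears of weight at least $3/2$ without conflicts.

Delete these six ears, keeping their attachments, and call the remaining graph $G_0$. No component of $G_0$ is a cycle. Indeed, all skeleton vertices on such a cycle would be attachments of a single ear. Then either an attachment carries a loop, or the whole skeleton consists of three parallel edges, and both are excluded.

The graph $G_0$ has $\ell$ leaves and $n-12>0$ branch vertices. Round it as in Section 4.2, and write $U=U_1$. By (2), its offsets sum to $(n-12)/2+\theta$, where
$$\theta=U-\tfrac12\ \text{ if }\ell=1,\qquad\theta=U+U'-1\ \text{ if }\ell=0.$$

Regard each chosen ear $e$ as a trail starting at an attachment, and lay out its facilities on $[0,a_e)$. We place marks at $\xi_e$ and $a_e-\eta_e$, for variables $\xi_e,\eta_e\in[0,1]$ defined below. If $a_e>2$, we also mark the points in $[1,a_e-1]$ of a uniformly shifted copy of $\mathbb Z$. As before, a facility is selected if its interval contains a mark.

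Divide the six ears into two triples, and let an independent fair coin pick one of them. Number its ears $1,2,3$. Choose $\xi_1$ uniformly and independently from $[\frac12,1)$. Define $\eta_k\in[\frac12,1)$ for $k=1,2,3$, and $\xi_{k+1}$ for $k=1,2$, by
$$\xi_k+\eta_k\equiv a_k \pmod{\tfrac12},\qquad \xi_{k+1}=\tfrac32-\eta_k .$$
These six variables are uniform on $[\frac12,1]$, and their sum is $3+\xi_1+\eta_3$.

Four of the six variables of the other triple are
$$1-\xi_1,\qquad 1-\eta_3,\qquad \tfrac{1-U}2,\qquad \tfrac{1-U}2 .$$
The last two are $\frac U2$ and $\frac{1-U}2$ if $\ell=1$, and both equal $\frac{1-U'}2$ if $\ell=0$. These six variables are uniform on $[0,\frac12]$. Thus every $\xi_e$ and every $\eta_e$ is uniform on $[0,1]$, and
$$\sum_e(\xi_e+\eta_e)=6-\theta .$$

We check that the expected number of distinct marks in any subinterval of an ear is at most its length. This is clear if $a_e\ge2$. If $a_e<2$, the mark $a_e-\eta_e$ may fall into $[0,1]$, the range of $\xi_e$. In that event $\eta_e\ge a_e-1\ge\frac12$, so almost surely $e$ belongs to the triple picked by the coin. The two marks then lie in $[\frac12,1]$ and are congruent modulo $\frac12$, so almost surely they coincide. Hence $\Pr[i\in X]\le z_i$ for all $i$.

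Let $C$ be a connected set avoiding $X$. If $C$ does not meet $G_0$, it consists of at most two mark-free runs of one ear. Each has weight less than 3, so $z(C)<6\le W$.

Suppose now that $C$ meets $G_0$. Every chosen ear contains a selected facility, so the part of $C$ in $G_0$ is connected. The part in an ear $e$ is confined to the initial and final mark-free runs of its trail, and so has weight at most $\xi_e+\eta_e$. By Lemma 4.2,
$$z(C)<1+\frac{n-12}2+\theta+(6-\theta)=1+\frac n2=W.\qquad\square$$

### 5.2 Large total weight

**Lemma 5.3.** *If $z_i<1$ for all $i$ and $L\ge2W+13$, then every inclusion-minimal transversal $X$ satisfies $|X|\le L$.*

*Proof.* Form a connected multigraph $Q$ whose nodes are the components of $G-X$. Each $i\in X$ gives an edge of $Q$ joining the components of its two neighbors. Call a component *big* if its weight is at least $W/3$, and *small* otherwise. Let $b$ and $s$ be the numbers of big and small components, so that $b\le3L/W$. If $g$ is the sum of the cyclomatic numbers of all components, then
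$$|X|=\beta-g+b+s-1 .\tag{3}$$

By minimality, each $i\in X$ is the only element of $X$ in some heavy set. Since $z_i<1\le W/3$, at least one end of the edge $i$ is big. A node of degree 1 in $Q$ contains a leaf or a cycle of $G$, so there are at most $\ell+g$ such nodes. Summing the degrees of the small nodes therefore gives $|X|\ge2s-\ell-g$.

Substituting this bound on $2s$ into twice (3) yields
$$|X|\le2\beta+\ell+2b\le2W+6L/W.$$
For $L\ge2W+13$ and $W\ge78$, the right-hand side is at most $L$. $\square$

### 5.3 Small total weight and few long threads

**Lemma 5.4.** *If $L<2W+13$ and fewer than 200 threads are long, there is a transversal with at most $W$ elements.*

*Proof.* We color the threads so that each color is light and few facilities suffice to separate the colors. All asymptotic estimates refer to $\beta\to\infty$ and are uniform in the network and its weights.

*The auxiliary graph.* In the skeleton, repeatedly contract a non-loop edge whose thread contains no facility. The resulting multigraph $H'$ has cyclomatic number $\beta$. All of its vertices have degree at least 3, except possibly the one containing the leaf. Let $\Delta=\lceil\beta^{1/4}\rceil$. Let $R$ consist of the vertices of degree greater than $\Delta$, together with the vertex containing the leaf, or an arbitrary vertex if $\ell=0$. Then $|R|\le6\beta/\Delta+1=o(\beta)$.

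Subdivide each edge of $H'$ by a *midpoint*, and call the resulting half-edges *links*. There are at most $5\beta$ nodes and $6\beta$ links. The midpoint of a thread that is not long receives the weight of that thread. All other nodes receive weight 0. Let $L'\le L$ be the total of these weights.

Consider a component $K$ left after deleting $R$. Let it have $m_K$ midpoints, $n_K$ other nodes and $b_K\ge1$ links to $R$. Put $\beta_K=m_K-n_K$. Then
$$\sum_K\beta_K=\beta-1+|R|=\beta+o(\beta).$$
The number of links inside $K$ is $2m_K-b_K\ge3n_K$. Consequently $m_K\le3\beta_K-b_K$, and in particular $\beta_K\ge1$. Exactly $\beta_K+1-b_K$ links of $K$ lie outside any given spanning tree of $K$. If $\beta_K=1$, then either $K$ is a single midpoint and $b_K=2$, or $K$ has three nodes and $b_K=1$.

Choose a rooted spanning tree of each $K$. While a tree has more than $\Delta^2$ nodes, detach a minimal rooted subtree with at least $\Delta$ nodes. This subtree has at most $1+\Delta(\Delta-1)\le\Delta^2$ nodes. In total we cut at most $5\beta/\Delta=o(\beta)$ tree links. We call the resulting parts *blocks*. Each has at most $\Delta^2$ nodes.

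*The coloring.* Let $p=0$ if $L'\le W$, and $p=\min\{\frac12,1-W/L'\}$ otherwise. Then $pL'\le(1-p)L'\le W+7$. Color $R$ red. Color each block independently, blue with probability $p$ and red otherwise. Afterwards give each block, independently with probability $\varepsilon=10^{-4}$, a new color of its own.

The red and blue weights each have mean at most $(1-\varepsilon)(W+7)$ and variance at most $\frac32\Delta^2L'=O(\beta^{3/2})$. Every other color has weight at most $\frac32\Delta^2$. By Chebyshev's inequality, all colors have weight less than $W$ with probability $1-o(1)$.

Call a link *mixed* if its ends have different colors. We first bound the expected number of mixed links before the recoloring, ignoring the $o(\beta)$ tree links that were cut. A component consisting of a single midpoint contributes $2p$. Any other component with $\beta_K=1$ is a single block and contributes $p\le\frac34\beta_K$. A component with $\beta_K\ge2$ contributes at most
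$$p\,b_K+\tfrac12(\beta_K+1-b_K)\le\tfrac12(\beta_K+1)\le\tfrac34\beta_K .$$
Let $\sigma$ be the number of single-midpoint components, and let $\tau$ be the sum of $\beta_K$ over all other components. Then $\sigma+\tau=\beta+o(\beta)$, and the total contribution is at most $2p\sigma+\frac34\tau$.

If $\tau\ge\beta/20$, this total is at most $\frac{79}{80}\beta+o(\beta)$. If $\tau<\beta/20$, then $L'\le\frac32(\sigma+3\tau)\le1.65\beta+o(\beta)$. In that case $p\le\frac25$, and the total is at most $\frac45\beta+o(\beta)$.

The recoloring adds at most $12\varepsilon\beta$ mixed links in expectation. Thus the expected number of mixed links is at most $0.99\beta$ for large $\beta$. By Markov's inequality, there are at most $0.995\beta$ of them with probability at least $0.005$. We can therefore fix a coloring with at most $0.995\beta$ mixed links in which every color has weight less than $W$.

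*The transversal.* Each link corresponds to one end of a thread. For each mixed link, select the facility of the thread nearest to that end, if the thread has a facility. In addition, lay out each long thread on an interval starting at 0. Select its first and last facilities, and those whose intervals contain $W$ or $2W$. At most $0.995\beta+800\le W$ facilities are selected.

Let $C$ be a connected set avoiding them. If $C$ contains a facility of a long thread, then it lies between two consecutive selected facilities of that thread. Since $L<3W$, this gives $z(C)<W$.

Otherwise, consider two facilities that lie on different threads and are joined by a path in $C$ with no other facility. Each is the facility nearest to the end through which this path leaves its thread. Between these two ends the path uses only threads without facilities, so both ends are at the same vertex of $H'$. Neither facility is selected, so neither link is mixed, and the two threads have the same color. It follows that all facilities in $C$ lie on threads of one color, and again $z(C)<W$. $\square$

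### 5.4 The induction

*Proof of Theorem 5.1.* Fix the graph and use induction on the number of vertices of positive weight. If $L<W$, take $X=\emptyset$. If $z_i\ge1$ for some $i$, set $z_i$ to 0, apply the induction hypothesis, and always add $i$ to $X$. So assume that $L\ge W$ and that all weights are less than 1. By Lemma 5.2, we may also assume that fewer than 200 threads are long.

Suppose first that $L\ge2W+13$. We must show that $z$ dominates a convex combination of incidence vectors of transversals. By the separation theorem, it suffices to find, for each cost vector $w\ge0$ on the facilities, a transversal $X$ with $w(X)\le w\cdot z$. We use a local ratio argument [3].

Let $h$ be a facility of least cost, and put $w'_i=w_i-w_h\ge0$. Apply the induction hypothesis with $z_h$ set to 0. Some outcome $X'$ of the resulting rounding satisfies $w'(X')\le w'\cdot z$. The set $X'\cup\{h\}$ is a transversal for $z$. Let $X$ be a minimal transversal contained in it. By Lemma 5.3,
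$$w(X)=w'(X)+w_h|X|\le w'\cdot z+w_hL=w\cdot z .$$

Suppose now that $L<2W+13$. Lemma 5.4 gives a transversal $X_0$ with $|X_0|\le W$. It is non-empty because $L\ge W$. Let $\chi$ be its incidence vector, and put
$$\delta=\min_{i\in X_0}z_i\in(0,1),\qquad z'=\frac{z-\delta\chi}{1-\delta}.$$
The support of $z'$ is smaller than that of $z$. Every set $C$ that is heavy for $z$ is also heavy for $z'$, since $z'(C)\ge(W-\delta W)/(1-\delta)=W$. Output $X_0$ with probability $\delta$, and a $W$-rounding for $z'$ otherwise. The output is a transversal for $z$, and it contains $i$ with probability at most $\delta\chi_i+(1-\delta)z'_i=z_i$. $\square$

The constant $\beta_0$ produced by this proof is very large. We conjecture that $\beta_0=2$ suffices, but we have not proved this. The cycle and the cycle with one pendant path would then be the only exceptions to the formula $\beta+\ell/2$.

## 6 On the gap of a fixed network

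The instances of Corollary 3.2 need room for many facilities along the edges. Without subdivisions, the relevant parameter is the largest number $\lambda(G)$ of leaves of a spanning tree of $G$.

**Theorem 6.1.** *Every network $G$ satisfies $(\lambda(G)+2)/4\le\gamma(G)\le\lambda(G)$.*

*Proof.* Write $\lambda=\lambda(G)$. For the lower bound, take a spanning tree with $\lambda$ leaves. Apply Lemma 3.1 with $k=1$, using the leaves as legs and the other vertices as $B$.

For the upper bound we use randomly shifted distance layers, as in [7]. Let $(x,y)$ be an optimal LP solution. Put $z_v=\lambda y_v$ for $v\in F$, and $z_v=0$ otherwise. Fix a root, and let $d_v$ be the least weight of a path from the root to $v$, not counting $v$ itself. Let $I_v=[d_v,d_v+z_v)$. Choose $\alpha$ uniformly from $[0,1)$, and open facility $i$ if $I_i$ meets $\alpha+\mathbb Z$. The expected opening cost is at most $\lambda\sum_if_iy_i$.

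If $u$ is a proper ancestor of $v$ in a shortest path tree, then $d_v\ge d_u+z_u$, so $I_u\cap I_v=\emptyset$. Vertices whose intervals share a point therefore have disjoint subtrees. Hence each point lies in at most $\lambda$ intervals.

For adjacent vertices $u$ and $v$, we have $d_v\le d_u+z_u$ and $d_u\le d_v+z_v$. Thus the closed intervals $[d_u,d_u+z_u]$ and $[d_v,d_v+z_v]$ intersect. For a region $S=C\cap F$, it follows that $\bigcup_{v\in C}I_v$ is an interval up to finitely many points. Its length is at least $z(C)/\lambda=y(S)$. So $S$ contains no open facility with probability at most $\max\{0,1-y(S)\}$. The computation (1), now with factor 1, bounds the expected connection cost by $\sum_{i,j}c_{ij}x_{ij}$. $\square$
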